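# Learning with the Best Zonal Kernel on Spheres of Dimension at Least Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $K$-functional that governs a regularized learning algorithm depends on the kernel, and the best kernel depends on the unknown distribution. We show that on the sphere $S^q$, $q\ge2$, one algorithm can compete with all zonal Mercer kernels at once, for every marginal distribution and with constants independent of $q$. For support vector machines with offset, the best regularization error is attained with a sample error of the same order as in the capacity-independent bound for one kernel. For least squares with bounded outputs, the benchmark is the $K$-functional plus the effective dimension divided by the sample size. It is attained up to an absolute constant when the effective dimension is that of the uniform measure, and up to a logarithmic factor when it is that of the true marginal. For dot product kernels this factor is replaced by an additive polylogarithmic term, and some such term is necessary. On the circle no distribution-free rate of this kind exists.

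## 1. Introduction

A basic task of learning theory is to predict an output $y\in Y\subset[-1,1]$ from an input $x\in X$. The pair has an unknown distribution $\rho$ with marginal $\rho_X$, and one observes an independent sample $z=\{(x_i,y_i)\}_{i=1}^m$. In this paper $X$ is the unit sphere $S^q\subset\mathbb R^{q+1}$.

Let $K$ be a Mercer kernel with reproducing kernel Hilbert space $\mathcal H_K$. For $Y=\{-1,1\}$ and $V_p(t)=(1-t)_+^p$, $p\ge1$, the support vector machine with offset (see [1, 2]) minimizes

$$\frac1m\sum_{i=1}^mV_p\big(y_i(g(x_i)+b)\big)+\lambda\|g\|_K^2 \tag{1.1}$$

over $g\in\mathcal H_K$ and $b\in\mathbb R$. Put $\mathcal E(f)=\int V_p(yf(x))\,d\rho$, and let $\mathcal E^*$ be its infimum over measurable functions. The regularization error is

$$\overline{\mathfrak D}_K(\lambda)=\inf_{g\in\mathcal H_K,\ b\in\mathbb R}\big\{\mathcal E(g+b)-\mathcal E^*+\lambda\|g\|_K^2\big\}. \tag{1.2}$$

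For least squares, the corresponding quantity is the quadratic $K$-functional of $f_\rho(x)=\mathbb E(y\mid x)$,

$$\overline K_2(f_\rho,\lambda)_{\mathcal H_K}=\inf_{g\in\mathcal H_K,\ b\in\mathbb R}\big\{\|f_\rho-g-b\|_{2,\rho_X}^2+\lambda\|g\|_K^2\big\}. \tag{1.3}$$

Sheng and Xiang [1] estimated $K$-functionals of this kind for zonal kernels, that is, kernels depending only on $x\cdot x'$. They concluded that the rate is determined jointly by the target and by the Legendre coefficients of the kernel. Since the target is unknown, this leaves an infinite sequence of coefficients to be chosen. We ask whether the whole sequence can be chosen from the sample, so that (1.2) and (1.3) may be replaced by their infima over all zonal kernels.

Learning the kernel has been studied for smaller families. The multi-kernel analysis of [3] requires a capacity bound for the union of the unit balls. Such bounds are known for Gaussians with flexible variances [4], for families of finite pseudo-dimension and their convex hulls [5, 6], and for convex hulls of finitely many kernels [7]. Kothari and Livni [8] treated all kernels that depend on norms and inner products on the Boolean cube. The zonal kernels fall outside these results. Their cone has infinitely many extreme rays, and these oscillate. On $S^3$ they are generated by $\sin((l+1)\theta)/\sin\theta$, so Kronecker's theorem shows that the pseudo-dimension is infinite.

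Faster rates involve the effective dimension, as in [9] for one kernel. The fast rates of [10, 11] concern finitely many kernels and involve conditions or constants describing the dependence between the spaces. For a fixed design, Bellec and Yang [12] showed that tuning $\lambda$ is free and that selecting one of $N$ kernels costs $\log N$. When all candidates share an eigenbasis, blockwise shrinkage is available [13]. For a general $\rho_X$, however, the integral operators of zonal kernels do not commute.

The purpose of this paper is to answer the question for the entire cone and every marginal. The answer is positive for $q\ge2$ and negative for $q=1$. Section 2 gives the notations and results. Section 3 contains estimates for Legendre polynomials that are uniform in degree and dimension, and decompositions of families of kernel matrices. The results are proved in Section 4.

Throughout, $C$ denotes a positive absolute constant that may change from line to line. In particular, it does not depend on $q$, $K$ or $\rho$.

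## 2. Notations and Results

### 2.1. Notations

Let $P_l=P_{l,q}$ be the Legendre polynomial of degree $l$ for $S^q$, with $P_l(1)=1$ (see [14]). The spherical harmonics of degree $l$ form a space of dimension $d_l$. For $q\ge2$ one has $d_l\ge\binom{l+q-1}{q-1}\ge l+1$. By the addition formula,

$$P_l(x\cdot x')=\langle\Psi_l(x),\Psi_l(x')\rangle \tag{2.1}$$

with unit vectors $\Psi_l(x)\in\mathbb R^{d_l}$. We write $\kappa_l=P_l'(1)=l(l+q-1)/q$.

By Schoenberg's theorem [15], the zonal Mercer kernels with $K(x,x)\le1$ form the set

$$\mathcal Z_q=\Big\{K(x,x')=\sum_{l\ge0}a_lP_l(x\cdot x'):\ a_l\ge0,\ \sum_la_l\le1\Big\}. \tag{2.2}$$

A *dot product kernel* is a kernel $\sum_la_l(x\cdot x')^l$ with $a_l\ge0$ and $\sum_l a_l\le1$. It belongs to $\mathcal Z_q$ for every $q$. The Gaussian, Laplace and Matérn kernels in the chordal distance are examples.

If $\nu_j$ are the eigenvalues of the integral operator of $K$ on $L^2(\rho_X)$, the effective dimension is $\mathcal N_K(\lambda)=\sum_j\nu_j/(\nu_j+\lambda)$. For the uniform probability measure $\mu$ it equals

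$$\mathcal N_K^\circ(\lambda)=\sum_l\frac{d_la_l}{a_l+\lambda d_l}. \tag{2.3}$$

One has $\mathcal N_K\le\mathcal N_K^\circ$, because $\mathcal N_K$ is a concave, rotation-invariant function of $\rho_X$. Finally, $\tau(t)=\max(-1,\min(1,t))$ is the clipping map.

### 2.2. Main Results

We first minimize (1.1) over the kernel as well. If $g=\sum_lg_l$ is the expansion in spherical harmonics, the Cauchy inequality gives $\inf_{K\in\mathcal Z_q}\|g\|_K=\sum_l\|g_l\|_{P_l}$. The resulting problem is therefore convex in $(g,b)$.

**Theorem 2.1.** *Let $q\ge2$, $p\ge1$, $\lambda>0$, and let $\rho$ be any distribution on $S^q\times\{-1,1\}$. Let $f_z=g_z+b_z$ be a measurable choice that minimizes (1.1) to within $1/m$ over $K\in\mathcal Z_q$, $g\in\mathcal H_K$, $b\in\mathbb R$. Then*

$$\mathbb E\,\mathcal E(\tau f_z)-\mathcal E^*\le\inf_{K\in\mathcal Z_q}\overline{\mathfrak D}_K(\lambda)+C_p\Big(\frac1{\lambda m}+\frac1{\sqrt m}\Big), \tag{2.4}$$

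*where $C_p$ depends only on $p$.*

The main result takes the capacity of each kernel into account.

**Theorem 2.2.** *Let $q\ge2$ and $m\ge2$. There is an estimator $f_z:S^q\to[-1,1]$, depending only on $q$ and the sample, such that for every distribution $\rho$ on $S^q\times[-1,1]$,*

$$\mathbb E\|f_z-f_\rho\|_{2,\rho_X}^2\le C\inf_{K\in\mathcal Z_q,\ 0<\lambda\le1}\Big\{\overline K_2(f_\rho,\lambda)_{\mathcal H_K}+\frac{\Theta_K(\lambda)}m\Big\}. \tag{2.5}$$

*Here, with $L=\log(2m/\lambda)$,*

$$\Theta_K(\lambda)=\min\Big\{1+\mathcal N_K^\circ(\lambda),\ \ (1+\mathcal N_K(\lambda))L,\ \ \mathcal N_K(\lambda)+(m/\lambda)^{2/(q-1)}L^4\Big\}. \tag{2.6}$$

The first term of (2.6) contains no logarithm. The other two adapt to the marginal, which may be singular. When $q\ge1+L$, the third is at most $\mathcal N_K(\lambda)+e^2L^4$.

**Corollary 2.3.** (i) *For every $q\ge1$ and $m\ge2$ there is an estimator that satisfies (2.5) with the infimum restricted to dot product kernels and with $\Theta_K(\lambda)=\mathcal N_K(\lambda)+L^4$.*

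(ii) *Let $q\ge2$ and $0<\beta,s\le1$. Suppose that some unknown $K\in\mathcal Z_q$ satisfies $\overline K_2(f_\rho,\lambda)_{\mathcal H_K}=O(\lambda^\beta)$ and $\mathcal N_K(\lambda)=O(\lambda^{-s})$. Then the left side of (2.5) is $O((\log m/m)^{\beta/(\beta+s)})$. It is $O(m^{-\beta/(\beta+s)})$ in each of the following cases:*

- *$\rho_X\ge c\mu$ for some $c>0$;*
- *$q>3+2(1+\beta)/s$;*
- *$K$ is a dot product kernel and the estimator of* (i) *is used.*

For $\beta=1$, the last order is the minimax order found in [9] for a known kernel with $\nu_j\asymp j^{-1/s}$.

The next theorem shows that $q\ge2$ is necessary, and that $\Theta_K$ cannot be replaced by $1+\mathcal N_K$.

**Theorem 2.4.** (i) *Let $q=1$ and $p\ge1$. For every $m$ and every estimator there is a distribution on $S^1\times\{-1,1\}$ with $\mathcal E^*=0$ and $\mathbb E\,\mathcal E(f_z)\ge1/2$, although for all $\lambda>0$ the infima of (1.2) and (1.3) over kernels in $\mathcal Z_1$ of rank at most two are at most $\lambda$. For $p=2$ one also has $\mathbb E\|f_z-f_\rho\|_{2,\rho_X}^2\ge1/2$.*

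(ii) *Let $q\ge1$, and let $J\ge16$, $k\ge1$ be integers with $J^{kJ+2}\le m$. For every estimator there are a distribution on $S^q\times\{-1,1\}$, a dot product kernel $K$ and $\lambda\in[1/m,1]$ such that*

$$\overline K_2(f_\rho,\lambda)_{\mathcal H_K}+\frac{\mathcal N_K(\lambda)}m\le\frac{5k}m,\qquad\mathbb E\|f_z-f_\rho\|_{2,\rho_X}^2\ge\frac{k\log J}{16m}. \tag{2.7}$$

Taking $J$ to be a large constant and $k\asymp\log m$ shows that $L^4$ in Corollary 2.3(i) cannot be replaced by $o(L)$, whatever the constant in (2.5). Taking $k=1$ and $J\asymp\sqrt{\log m}$ shows that the factor $L$ in the second term of (2.6) cannot be replaced by $o(\log L)$. We do not determine the exact size of these two logarithmic terms. We also make no claim that the estimator of Theorem 2.2 can be computed efficiently.

## 3. Some Lemmas

In this section $q\ge2$. The first lemma shows that $P_l(t)$ is controlled by the product $\kappa_l(1-|t|)$. Its second assertion is what fails on the circle.

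**Lemma 3.1.** *For $-1\le t\le1$ and every integer $2\le k\le q$,*

$$|P_l(t)-P_{l'}(t)|\le|\kappa_l-\kappa_{l'}|(1-t), \tag{3.1}$$

$$|P_l(t)|\le\Big(\frac{Ck}{\kappa_l(1-|t|)}\Big)^{(k-1)/4}. \tag{3.2}$$

*Proof.* Put $\delta_l=P_l-P_{l+1}$. Then $\delta_0=1-t$, and the three-term recurrence reads

$$(l+q-1)\delta_l=l\delta_{l-1}+(2l+q-1)(1-t)P_l .$$

Since $|P_l|\le1$, induction gives $|\delta_l|\le(1-t)(2l+q)/q=(1-t)(\kappa_{l+1}-\kappa_l)$. This proves (3.1).

Let $t=\cos\theta$, $0<\theta<\pi$, $l\ge1$ and $r=(k-1)/4$. By [16, Theorem 1], the orthonormal polynomials for $w(t)=(1-t^2)^\alpha$, $\alpha\ge0$, satisfy $\sqrt{1-t^2}\,w(t)p_l(t)^2\le2e(2+\sqrt2\alpha)/\pi$. Take $\alpha=k/2-1$. The integral $\int P_{l,k}^2w$ equals $\int w$ divided by the dimension of the harmonics of degree $l$ on $S^k$, so it is at most $2(k/l)^{k-1}$. Hence

$$|P_{l,k}(\cos\theta)|\le\big(Ck/(l\sin\theta)\big)^{2r}. \tag{3.3}$$

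Let $U$ be uniform on $S^{q-1}$, and let $R_h$ be the length of $(U_1,\dots,U_h)$. We claim that

$$\mathbb ER_h^{-2r}\le(Cq/h)^r\qquad\text{if }r\le h/4. \tag{3.4}$$

Indeed, a $\chi_h$ variable is the product of $R_h$ and an independent $\chi_q$ variable. Jensen's inequality gives $\mathbb E\chi_q^{-2r}\ge q^{-r}$. Also $\mathbb E\chi_h^{-2r}=2^{-r}\Gamma(h/2-r)/\Gamma(h/2)\le(C/h)^r$, because $\Gamma'(x)/\Gamma(x)\ge\log x-4$ for $x\ge1/4$.

Laplace's formula [14] states that $P_{l,q}(\cos\theta)=\mathbb E(\cos\theta+iU_1\sin\theta)^l$. Conditionally on $R_k$, this expectation equals $\varsigma^lP_{l,k}(\cos\theta')$, where $\varsigma(\cos\theta',\sin\theta')=(\cos\theta,R_k\sin\theta)$. Here $\varsigma\le1$, so $\sin\theta'\ge R_k\sin\theta$. By (3.3) and (3.4),

$$|P_l(\cos\theta)|\le\big(Ckq/(l^2\sin^2\theta)\big)^r .$$

This gives (3.2) for $l\ge q$, since then $\kappa_l\le2l^2/q$, and $\sin^2\theta\ge1-|t|$.

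For $l<q$ we have $\kappa_l\le2l$. Take absolute values in Laplace's formula, note that $1-U_1^2$ has the law of $R_{q-1}^2$, and use $e^{-y}\le(r/y)^r$ and (3.4). This gives

$$|P_l(\cos\theta)|\le\mathbb E\exp\big(-\tfrac12lR_{q-1}^2\sin^2\theta\big)\le\big(Ck/(l\sin^2\theta)\big)^r .\qquad\square$$

Now fix points $x_1,\dots,x_n\in S^q$, not necessarily distinct. Put $G_l=(P_l(x_i\cdot x_{i'}))_{i,i'}$, $\mathbf K=(K(x_i,x_{i'}))_{i,i'}$ and $u_{ii'}=1-|x_i\cdot x_{i'}|$. For matrices, $\|\cdot\|$ is the operator norm, so $\|G_l\|\le n$. Let $\xi$ be a standard Gaussian vector in $\mathbb R^n$ and $\sigma$ a vector of independent random signs.

The use of a second-order chaos in kernel learning comes from [6]. In the next lemma a monotone function takes the place of the pseudo-dimension, in the spirit of the covering of ordered smoothers in [12].

**Lemma 3.2.** *For $0<\varepsilon\le1$ there is a set $\mathbb L$ of at most $C\varepsilon^{-10}$ degrees such that each $G_l$ is within $n\varepsilon$ of some $G_{l'}$, $l'\in\mathbb L$, in the Hilbert–Schmidt norm. Moreover,*

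$$\mathbb E\sup_l\xi^\top G_l\xi\le Cn. \tag{3.5}$$

*Proof.* Let $\delta=\varepsilon^2/6$. By (3.2) with $k=2$, there is $M\le C\delta^{-4}$ such that $|P_l(t)|\le\delta$ whenever $\kappa_lu\ge M$, where $u=1-|t|$. Put $\varphi_l(u)=\min(\kappa_lu,M+2)$. For $l'<l$ of equal parity,

$$|P_l(t)-P_{l'}(t)|\le\varphi_l(u)-\varphi_{l'}(u)+2\delta .$$

If $\kappa_lu\le M+2$, this follows from (3.1) at $|t|$. If $\kappa_{l'}u\ge M$, both polynomials are at most $\delta$ in modulus. In the remaining case $\varphi_l-\varphi_{l'}\ge2$.

The averages $n^{-2}\sum_{i,i'}\varphi_l(u_{ii'})$ lie in $[0,M+2]$. Group the degrees by parity and by the interval $[j\delta,(j+1)\delta)$ containing this average. There are at most $C\delta^{-5}$ groups. Within a group, the entries of $G_l-G_{l'}$ have mean modulus at most $3\delta$, hence mean square at most $6\delta=\varepsilon^2$. This proves the first assertion.

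Let $l_j$ be the representative of $l$ for $\varepsilon=2^{-j}$. Then

$$\xi^\top G_l\xi=\xi^\top G_{l_0}\xi+\sum_{j\ge1}\xi^\top(G_{l_j}-G_{l_{j-1}})\xi .$$

The first term ranges over at most $C$ nonnegative variables of mean $n$. The $j$th summand ranges over at most $C2^{20j}$ Gaussian quadratic forms, whose matrices have trace zero and Hilbert–Schmidt norm at most $3n2^{-j}$. Each form has $L^{40}$ norm at most $Cn2^{-j}$, so their expected maximum is at most $Cn2^{-j/2}$. Summing over $j$ gives (3.5). $\square$

For a positive semidefinite matrix $G$, put $N(G)=\operatorname{tr}G(I+G)^{-1}$. This function is monotone, concave and subadditive, and

$$|N(G)-N(G')|\le n\|G-G'\|,\qquad N(G)\ge\frac{\operatorname{tr}G}{1+\operatorname{tr}G}. \tag{3.6}$$

For a subspace $W\subset\mathbb R^n$, let $\xi_W$ denote the orthogonal projection of $\xi$ onto $W^\perp$. The following lemma is a consequence of the determinantal sampling identity in [17]. We include its short proof.

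**Lemma 3.3.** *Let $G=\sum_{i\in I}v_iv_i^\top$ be a finite sum. There is $S\subset I$ such that $W=\operatorname{span}\{v_i:i\in S\}$ satisfies $|S|+\mathbb E\,\xi_W^\top G\xi_W\le2N(G)$.*

*Proof.* Let $\Delta_S$ be the Gram determinant of $(v_i)_{i\in S}$. The quantity $e_S=\mathbb E\,\xi_W^\top G\xi_W=\sum_i\operatorname{dist}(v_i,W)^2$ satisfies $\Delta_Se_S=\sum_{i\notin S}\Delta_{S\cup\{i\}}$. Hence $e_S$ and $|S|$ have the same mean under weights proportional to $\Delta_S$. Differentiating $\sum_S\Delta_Ss^{|S|}=\det(I+sG)$ at $s=1$ shows that this mean is $N(G)$. $\square$

For a family $\mathcal G$ of positive semidefinite matrices, define

$$\operatorname{res}(\mathcal G,W)=\mathbb E\sup_{G\in\mathcal G}\xi_W^\top G\xi_W .$$

We say that $\mathcal G$ has *cost at most* $\gamma$ if it is a union of at most $e^\gamma$ subfamilies $\mathcal G'$, each having a subspace $W$ with $\dim W+\operatorname{res}(\mathcal G',W)\le\gamma$. The conditional Jensen inequality gives

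$$\mathbb EF(\xi_{W'})\le\mathbb EF(\xi_W)\le\mathbb EF(\xi)\qquad\text{for convex }F\text{ and }W\subset W'. \tag{3.7}$$

In particular, enlarging $W$ does not increase the residual.

In the next two lemmas, let $n\ge2$, $D\ge1$, $0<\lambda\le1$, and write $\varepsilon=\lambda/n$ and $L=\log(2n/\lambda)$. Define

$$\mathcal G(D,\lambda)=\Big\{G=\sum_lc_lG_l:\ c_l\ge0,\ \sum_lc_l\le\frac1{n\lambda},\ N(G)\le D\Big\}.$$

If every $G_l$ is changed by at most $n\varepsilon$ in norm, then $G$ changes by at most $1/n$. Consequently $N(G)$ and all residuals change by at most $1$. By Lemma 3.2, it therefore suffices to bound the cost of the family $\mathcal G^*$ of members of $\mathcal G(2D,\lambda)$ with coefficients supported on a fixed set $\mathbb L$, where $\log|\mathbb L|\le CL$.

**Lemma 3.4.** (i) *The family of all $\mathbf K/(n\lambda)$ with $K\in\mathcal Z_q$, $0<\lambda\le1$ and $\mathcal N_K^\circ(\lambda)\le D$ has cost at most $CD$.*

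(ii) *The family $\mathcal G(D,\lambda)$ has cost at most $CDL$.*

*Proof.* (i) Put $S=\{l:a_l\ge\lambda d_l\}$. By (2.3),

$$\sum_{l\in S}d_l+\sum_{l\notin S}a_l/\lambda\le2D .$$

Since $d_l\ge l+1$, at most $2^{2D}$ sets $S$ occur. For each of them let $W$ be the sum of the ranges of $G_l$, $l\in S$. Then $\dim W\le2D$ by (2.1). The residual is at most $(2D/n)\,\mathbb E\sup_l\xi_W^\top G_l\xi_W\le CD$ by (3.5) and (3.7).

(ii) Fix an eigenbasis of each $G_l$, $l\in\mathbb L$. By Lemma 3.3, every $G\in\mathcal G^*$ has a subspace $W$, spanned by at most $4D$ of these eigenvectors, with $\mathbb E\,\xi_W^\top G\xi_W\le4D$. There are at most $(1+n|\mathbb L|)^{4D}$ such subspaces. For the matrices assigned to a given $W$,

$$\xi_W^\top G\xi_W\le4D\max_{l\in\mathbb L}Z_l,\qquad Z_l=\frac{\xi_W^\top G_l\xi_W}{\mathbb E\,\xi_W^\top G_l\xi_W},$$

with $0/0=0$. Each nonzero $Z_l$ is a convex combination of $\chi_1^2$ variables, so $\mathbb Ee^{Z_l/4}\le\sqrt2$. Thus $\mathbb E\max_lZ_l\le4\log(\sqrt2|\mathbb L|)\le CL$. $\square$

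The next lemma removes the logarithmic factor from $D$.

**Lemma 3.5.** *The family $\mathcal G(D,\lambda)$ has cost at most $C(D+\varepsilon^{-2/(q-1)}L^4)$.*

*Proof.* Apply (3.2) with $k=\min(q,\lceil L\rceil+1)$. It gives $M=Ck\varepsilon^{-4/(k-1)}\ge1$ such that

$$|P_l(t)|\le\varepsilon\qquad\text{if }\kappa_l(1-|t|)\ge M. \tag{3.8}$$

If $k=q$, then $q\le CL$. Otherwise $M\le CL$. In both cases

$$\log M\le CL,\qquad\min(M,\sqrt{qM})\le CL\varepsilon^{-2/(q-1)}. \tag{3.9}$$

*Step 1: Splitting the degrees.* Take $G=\sum c_lG_l\in\mathcal G^*$. The following construction is made separately for each parity, with sums running over degrees of that parity.

If $\sum c_l<n^{-2}$, that part of $G$ has norm at most $1/n$, and we set it aside. Otherwise choose an integer power of two $\alpha_0$ with $\alpha_0\le\sum c_l<2\alpha_0$. Put $\alpha_j=2^{-j}\alpha_0$, and let $J\ge0$ be the first index with $\alpha_J\le n^{-2}$. Then $J\le CL$. For $0\le j\le J$, let $s_j\in\mathbb L$ be the largest degree such that

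$$\sum_{l\ge s_j}c_l\ge\alpha_j. \tag{3.10}$$

The degrees $l>s_J$ contribute a matrix of norm at most $1/n$, which we also set aside. *Band $j$* consists of the degrees $s_{j-1}<l\le s_j$, where $s_{-1}=-1$. Its coefficients sum to less than $2\alpha_j$.

Put $\eta=\varepsilon/(n^2M)$. A degree in band $j$ is called *slow* if $\kappa_l<\eta\kappa_{s_j}$, and *critical* otherwise. The *type* of $G$ records, for both parities, the data $(\alpha_0,s_0,\dots,s_J)$ or the fact that the whole part was set aside. There are at most $e^{CL^2}$ types. Fix one that occurs.

*Step 2: The critical degrees.* Since $\log(1/\eta)\le CL$, the positive critical degrees have $\kappa_l$ in at most $CL^2$ intervals $[\kappa,2\kappa]$ determined by the type. Iterating $P_{l,q}'=\kappa_lP_{l-1,q+2}$ gives, for $h\le l$,

$$|P_l^{(h)}(t)|\le\prod_{i<h}\frac{(l-i)(l+q-1+i)}{q+2i}\le\kappa_l^h\min(1,q^h/h!) .$$

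Higher derivatives vanish. Suppose that $\kappa_l\in[\kappa,2\kappa]$ and $0\le t\le1$. If $\kappa(1-t)\le M$, the Taylor polynomial of $P_l$ at $1$ of degree less than $h$ has error at most

$$\min\big(2eM/h,\ 2e^2qM/h^2\big)^h .$$

By (3.9), this is at most $e^{-h}\le\varepsilon$ for some $h\le CL\varepsilon^{-2/(q-1)}$. If $\kappa(1-t)>M$, then $|P_l(t)|\le\varepsilon$. Thus, for each interval and parity, the matrices $G_l$ are entrywise within $\varepsilon$ of the span of $h$ fixed matrices.

Including $G_0$, we find a fixed linear space of dimension $r\le CL^3\varepsilon^{-2/(q-1)}$ that contains the critical part of $G$ up to an error of norm $1/n$. The critical part has norm at most $1/\lambda$. By the volume bound for covering numbers, the type splits into at most $(Cn/\lambda)^r$ subfamilies in which the critical parts differ by at most $3/n$.

Apply Lemma 3.3 to one critical part in each subfamily. Since $N$ is monotone, we obtain a subspace whose dimension, and whose residual for all critical parts in that subfamily, are at most $CD$.

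*Step 3: A forest of clusters.* Fix a parity that was not set aside. Let $\mathcal P_j$ be the partition of $\{1,\dots,n\}$ into the components of the graph joining $i,i'$ when $\kappa_{s_j}u_{ii'}\le M$. Each $\mathcal P_{j+1}$ refines $\mathcal P_j$, so the cells, labelled by their levels, form a forest. This forest depends only on the type.

Call $Q\in\mathcal P_j$ *heavy* if $\alpha_j|Q|\ge1$, and *light* otherwise. Ancestors of heavy cells are heavy, and all cells of level $J$ are light. The light cells without a light ancestor therefore form a partition $\mathcal F$ of $\{1,\dots,n\}$. Write $j(Q)$ for the level of $Q$. We claim that

$$\Phi:=\sum_{Q\in\mathcal F}\alpha_{j(Q)}|Q|\le6D. \tag{3.11}$$

For $l\ge s_0$, let $j$ be the largest index with $s_j\le l$. Obtain $\widetilde G_l$ from $G_l$ by replacing with zero the entries between different cells of $\mathcal P_j$. This matrix is positive semidefinite, and by (3.8) the removed entries are at most $\varepsilon$ in modulus. Hence $\widetilde G=\sum_{l\ge s_0}c_l\widetilde G_l$ satisfies $N(\widetilde G)\le2D+1$.

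For given $l$, the cells $Q\in\mathcal F$ with $s_{j(Q)}\le l$ are disjoint unions of diagonal blocks of $\widetilde G_l$. Therefore

$$\widetilde G\succeq\bigoplus_{Q\in\mathcal F}\ \sum_{l\ge s_{j(Q)}}c_l\,\widetilde G_l|_{Q\times Q}.$$

By (3.10), the block of $Q$ has trace at least $\alpha_{j(Q)}|Q|$, and this number is less than $1$. So (3.6) gives $N(\widetilde G)\ge\Phi/2$, which proves (3.11).

Let $\Lambda_j$ be the union of the light cells of level $j$. Summing a geometric series gives

$$\sum_j\alpha_j|\Lambda_j|\le2\Phi. \tag{3.12}$$

If a heavy cell has no heavy child, its children belong to $\mathcal F$ and contribute at least $1/2$ to $\Phi$. The forest of heavy cells thus has at most $2\Phi$ leaves. Mark a heavy cell if it has level $0$ or has a heavy sibling. The number of marked cells is at most twice the number of leaves. Let $W$ be the span of their indicator vectors. Then $\dim W\le4\Phi$.

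*Step 4: The slow degrees.* Take a minimum spanning tree for the lengths $u_{ii'}$. Each cell of $\mathcal P_j$ is connected by tree edges with $\kappa_{s_j}u_{ii'}\le M$. Replace some points by their antipodes so that $x_i\cdot x_{i'}\ge0$ on all tree edges. This preserves the forest and conjugates all $G_l$ of our parity by one orthogonal matrix. It is therefore enough to bound the residual of $W$ for the new points.

Two points in the same cell of $\mathcal P_j$ now satisfy $\kappa_{s_j}|x_i-x_{i'}|^2\le2n^2M$. For a slow degree $l$ in band $j$, (2.1) and (3.1) give

$$|\Psi_l(x_i)-\Psi_l(x_{i'})|^2\le\kappa_l|x_i-x_{i'}|^2\le2\varepsilon. \tag{3.13}$$

For each heavy $Q\in\mathcal P_j$, choose $i(Q)\in Q$, and let $Q^*$ be its nearest marked ancestor, possibly $Q$ itself. Then $Q$ is the only heavy cell of level $j$ in $Q^*$. Hence the sets $Q^*\setminus Q$ are disjoint subsets of $\Lambda_j$. With $\mathbf e_i$ the coordinate vectors, define

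$$B_jv=\sum_{i\in\Lambda_j}v_i\mathbf e_i-\sum_{Q\in\mathcal P_j\text{ heavy}}\ \sum_{i\in Q^*\setminus Q}v_i\,\mathbf e_{i(Q)} .$$

If $v\perp W$, then $v$ sums to zero on each $Q^*$. So $w=v-B_jv$ sums to zero on every cell of $\mathcal P_j$, and $\|w\|_1\le2\sqrt n\,|v|$. By (3.13), $w^\top G_lw\le8n\varepsilon|v|^2$ for slow $l$ in band $j$. It follows that

$$\sum_{l\text{ slow}}c_l\,v^\top G_lv\le4\sum_j\alpha_j\sup_l(B_jv)^\top G_l(B_jv)+16|v|^2/n. \tag{3.14}$$

The vector $\sum_i(B_j\xi)_i\Psi_l(x_i)$ is a difference of two Gaussian sums, each over a list of at most $|\Lambda_j|$ points with repetitions allowed. Applying (3.5) to both lists gives

$$\mathbb E\sup_l(B_j\xi)^\top G_l(B_j\xi)\le C|\Lambda_j| .$$

Put $v=\xi_W$ in (3.14). By (3.7), (3.11) and (3.12), the slow parts have residual at most $CD$.

Finally, for each subfamily of Step 2, add its subspace to the subspaces obtained for the two parities. By (3.7), the dimension and the total residual are at most $CD$. The logarithm of the number of subfamilies is at most $C(L^2+rL)$, as required. $\square$

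We shall use the contraction inequality in the following form (see [18]). If the functions $\psi_i$ are $c$-Lipschitz and $F$ is arbitrary, then

$$\mathbb E\sup_\omega\Big\{\sum_i\sigma_i\psi_i(t_i(\omega))-F(\omega)\Big\}\le\mathbb E\sup_\omega\Big\{c\sum_i\sigma_it_i(\omega)-F(\omega)\Big\}. \tag{3.15}$$

By Jensen's inequality, the right side does not decrease when $\sigma$ is replaced by $\sqrt{\pi/2}\,\xi$.

A *candidate* is a tuple $\omega=(K,\lambda,g,b)$ with $K\in\mathcal Z_q$, $0<\lambda\le1$, $g\in\mathcal H_K$ and $b\in\mathbb R$. We write $f=g+b$. Let $\widehat\Theta_K(\lambda)$ be (2.6) with $m$ replaced by $n$ and $\mathcal N_K(\lambda)$ replaced by $N(\mathbf K/(n\lambda))$.

**Lemma 3.6.** *There is an absolute constant $C_1>1$ with the following property. Let $n\ge2$ and $\phi\in\mathbb R^n$, and put*

$$T(\omega)=\sum_{i=1}^n(f(x_i)-\phi_i)^2+n\lambda\|g\|_K^2+C_1\widehat\Theta_K(\lambda).$$

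*Then, for all $12$-Lipschitz functions $\psi_i$,*

$$\mathbb E\sup_\omega\Big\{\sum_{i=1}^n\sigma_i\psi_i(f(x_i))-T(\omega)/8\Big\}\le C. \tag{3.16}$$

*Proof.* Identify functions with their vectors of values. By (3.15), and since $\langle\xi,\phi\rangle$ has mean zero, it suffices to bound $\mathbb E\sup_\omega\{c_0\langle\xi,f-\phi\rangle-T/8\}$ with $c_0=12\sqrt{\pi/2}$.

Consider the candidates with $T\le r^2$, and suppose that there is at least one. They satisfy $1\le\widehat\Theta\le\gamma:=r^2/C_1$. We claim that their matrices $G=\mathbf K/(n\lambda)$ form a family of cost at most $C\gamma$.

If the first term of $\widehat\Theta$ is the smallest, use Lemma 3.4(i). Otherwise $L\le\gamma$. Round $\lambda$ down to a power of two $\lambda'$. At most $C\gamma$ values occur, and $L'=\log(2n/\lambda')\le2L$. If the second term is the smallest, apply Lemma 3.4(ii) to $\mathcal G(2\gamma/L',\lambda')$. If the third is the smallest, apply Lemma 3.5 to $\mathcal G(\gamma,\lambda')$. Taking the union proves the claim.

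In each subfamily, enlarge $W$ to contain the constant vector. Then $\langle\xi_W,f\rangle=\langle\xi_W,g\rangle$, and the reproducing property gives

$$\langle\xi,f-\phi\rangle\le r|\xi-\xi_W|+r(\xi_W^\top G\xi_W)^{1/2}-\langle\xi_W,\phi\rangle .$$

The supremum of the left side over the subfamily thus has mean at most $Cr\sqrt\gamma$. It is also an $r$-Lipschitz function of $\xi$. Gaussian concentration, applied to the at most $e^{C\gamma}$ subfamilies, shows that $Z_r=\sup_{T\le r^2}\langle\xi,f-\phi\rangle$ satisfies

$$\mathbb EZ_r\le Cr\sqrt\gamma=Cr^2/\sqrt{C_1}.$$

Choose $C_1$ so that $c_0\mathbb EZ_r\le r^2/64$. Every candidate has $r^2/4<T\le r^2$ for some $r\in\{2,4,8,\dots\}$. By Gaussian concentration again, the required expectation is at most

$$\sum_r\mathbb E\big(c_0(Z_r-\mathbb EZ_r)-r^2/64\big)_+\le\sum_rCre^{-r^2/C}\le C.\qquad\square$$

## 4. Proof of the Main Results

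*Proof of Theorem 2.1.* Let $\mathcal E_z$ be the empirical risk. Since $V_p(y\tau(t))\le V_p(yt)$,

$$\mathcal E(\tau f_z)\le\big\{\mathcal E_z(f_z)+\lambda\|g_z\|_{K_z}^2\big\}+\sup_{K,g,b}\big\{(\mathcal E-\mathcal E_z)(\tau(g+b))-\lambda\|g\|_K^2\big\},$$

where $K_z$ is the selected kernel. The first term has mean at most $\mathcal E^*+\inf_K\overline{\mathfrak D}_K(\lambda)+1/m$.

Since $\|g\|_\infty\le\|g\|_K$, the supremum is unchanged if we require $|b|\le1+\|g\|_K$. Put $Z=\sup_l(\sigma^\top G_l\sigma)^{1/2}$ for the $m$ sample points. The reproducing property gives $|\sum_i\sigma_ig(x_i)|\le\|g\|_KZ$, and the case $l=0$ gives $|\sum_i\sigma_i|\le Z$.

The function $t\mapsto V_p(y\tau(t))$ is Lipschitz with constant $\ell=p2^{p-1}$. By symmetrization and (3.15), the mean of the supremum is at most

$$\mathbb E\sup_{r\ge0}\Big\{\frac{2\ell}m(1+2r)Z-\lambda r^2\Big\}=\frac{2\ell\,\mathbb EZ}m+\frac{4\ell^2\,\mathbb EZ^2}{\lambda m^2}.$$

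Jensen's inequality and (3.5) give $\mathbb EZ^2\le Cm$, and (2.4) follows. $\square$

*Proof of Theorem 2.2.* Let $h=\lfloor m/2\rfloor$ and $n=2h$. As in [19], the point at which we predict is included in the design. For points $x_1,\dots,x_n$, put

$$\operatorname{pen}(\omega)=\sum_{i=1}^n\big(f(x_i)-\tau f(x_i)\big)^2+n\lambda\|g\|_K^2+C_1\widehat\Theta_K(\lambda).$$

Enumerate the countably many candidates in which $\lambda$ and $b$ are rational, $K$ has finitely many nonzero coefficients, all rational, and $g$ is a rational combination of translates of $K$ with centers in a fixed countable dense set. To define $f_z(x)$, use the design $x_1,\dots,x_{n-1},x$. Select the first candidate $\widehat\omega$ that minimizes

$$\sum_{i\le h}\big(y_i-\tau f(x_i)\big)^2+\operatorname{pen}(\omega) \tag{4.1}$$

over the list to within $1$, and set $f_z(x)=\tau\widehat f(x)$. This rule is measurable.

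The estimator does not use $x_n$, so we may take $x_n$ as the test point. Put $\phi_i=f_\rho(x_i)$, $e_i(\omega)=\tau f(x_i)-\phi_i$ and $\zeta_i=y_i-\phi_i$. Since (4.1) is symmetric in $x_{h+1},\dots,x_n$,

$$h\,\mathbb E\|f_z-f_\rho\|_{2,\rho_X}^2=\mathbb E\sum_{i>h}e_i(\widehat\omega)^2. \tag{4.2}$$

Up to a term independent of $\omega$, (4.1) equals $U(\omega)=\sum_{i\le h}(e_i^2-2\zeta_ie_i)+\operatorname{pen}(\omega)$. For any fixed $\omega_0$ in the list, therefore,

$$\sum_{i>h}e_i(\widehat\omega)^2\le3U(\omega_0)+3+\sup_\omega\Big\{\sum_{i>h}e_i^2-3U(\omega)\Big\}. \tag{4.3}$$

The function $T$ of Lemma 3.6 satisfies $T\le2\sum_{i\le n}e_i^2+2\operatorname{pen}$. So the supremum in (4.3) is at most

$$\sup_\omega\Big\{2\sum_{i\le h}(e_{h+i}^2-e_i^2)-T/4\Big\}+\sup_\omega\Big\{6\sum_{i\le h}\zeta_ie_i-T/4\Big\}. \tag{4.4}$$

Exchanging $x_i$ and $x_{h+i}$ preserves both $T$ and the law of the design. We may thus insert random signs in the first sum without changing the mean of the first supremum. That mean is then bounded by two terms of the form (3.16). In each, $\psi_i(t)=\pm2(\tau(t)-\phi_i)^2$ on one half of the indices and $\psi_i=0$ on the other. These functions are $8$-Lipschitz.

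For the second supremum, condition on the design and symmetrize with conditionally independent copies $y_i'$ of the outputs. This leads to (3.16) with the $12$-Lipschitz functions $\psi_i(t)=6(y_i-y_i')(\tau(t)-\phi_i)$ for $i\le h$. Hence (4.4) has mean at most $C$.

Write $\omega_0=(K,\lambda,g,b)$. For $|\phi|\le1$ one has $(\tau(t)-\phi)^2+(t-\tau(t))^2\le(t-\phi)^2$. Thus

$$\mathbb EU(\omega_0)\le n\|g+b-f_\rho\|_{2,\rho_X}^2+n\lambda\|g\|_K^2+C_1\mathbb E\widehat\Theta_K(\lambda).$$

The matrix $\mathbf K/n$ has the same nonzero eigenvalues as the empirical covariance operator on $\mathcal H_K$. Concavity of $N$ gives $\mathbb EN(\mathbf K/(n\lambda))\le\mathcal N_K(\lambda)$, and hence $\mathbb E\widehat\Theta_K(\lambda)\le\Theta_K(\lambda)$. Since $\Theta_K\ge1$, (4.2) and (4.3) yield

$$\mathbb E\|f_z-f_\rho\|_{2,\rho_X}^2\le C\big(\|g+b-f_\rho\|_{2,\rho_X}^2+\lambda\|g\|_K^2+\Theta_K(\lambda)/m\big).$$

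For $g=\sum_j\beta_jK(\cdot,w_j)$, the right side is continuous in $\beta_j$, $w_j$, $b$, $\lambda$, and in the coefficients of $K$ with respect to the $\ell^1$ norm. Such functions $g$ are dense in $\mathcal H_K$. The inequality therefore extends to all candidates, which proves (2.5). $\square$

*Proof of Corollary 2.3.* (i) Embed $S^q$ in $S^{q'}$ with $q'=\max(q,m+1)$, and apply Theorem 2.2 there. A dot product kernel belongs to $\mathcal Z_{q'}$. Its effective dimension is unchanged. So is (1.3), because each element of its space on $S^q$ has an extension of equal norm. If $L\le m$, then $(m/\lambda)^{2/(q'-1)}\le e^2$. If $L>m$, the bound holds because the squared error is at most $4$.

(ii) For the first rate, take $\lambda=(\log m/m)^{1/(\beta+s)}$ and use the second term of (2.6). For the others, take $\lambda=m^{-1/(\beta+s)}$. It suffices to check that $\Theta_K(\lambda)=O(\lambda^{-s})$. If $\rho_X\ge c\mu$, monotonicity and concavity give $\mathcal N_K^\circ\le\mathcal N_K/c$. If $q>3+2(1+\beta)/s$, then $(m/\lambda)^{2/(q-1)}L^4=o(\lambda^{-s})$. In the last case, $L^4=o(\lambda^{-s})$. $\square$

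*Proof of Theorem 2.4.* (i) Let $\rho_X$ be uniform on angles $\theta_1,\dots,\theta_{2m}$ that, together with $\pi$, are linearly independent over $\mathbb Q$. Assign a fixed label $\pm1$ to each point. By Kronecker's theorem, the functions $\cos l\theta$ approximate any such labelling arbitrarily well. Each has norm $1$ for the kernel $\cos l(\theta-\theta')\in\mathcal Z_1$, whose rank is at most two. Both infima are therefore at most $\lambda$.

Now draw the labelling uniformly at random. A test point is absent from the sample with probability at least $1/2$, and its label is then independent of the prediction. Since $V_p(t)+V_p(-t)\ge2$, some labelling has $\mathbb E\,\mathcal E(f_z)\ge1/2$. The last assertion follows from $(y-t)^2\ge V_2(yt)$.

(ii) Put $n=kJ$ and let $\delta>0$ be small. Place points $w_0,\dots,w_n$ on a great circle, with $w_0$ at angle $0$ and $w_i$ at angle $\delta^{2(n+1-i)}$. Give $w_i$ mass $J^{-i}$ for $i\ge1$, and give the remaining mass to $w_0$. Define the dot product kernels

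$$K_i(x,x')=\exp(-|x-x'|^2/r_i^2),\qquad r_i=\delta^{2(n+1-i)+1}.$$

As $\delta\to0$, the matrix of $K_i$ on these points tends to the direct sum of the all-ones matrix on $w_0,\dots,w_{i-1}$ and the identity on the remaining points. Thus $K_i(\cdot,w_i)$ tends to $\mathbf 1_{\{w_i\}}$ on the support, and

$$\limsup_{\delta\to0}\mathcal N_{K_i}(J^{-i-1})\le2+\sum_{j>i}J^{i+1-j}<4 .$$

Divide $\{1,\dots,n\}$ into $k$ groups of size $J$. For a set $I$ containing one index from each group, let

$$f_\rho=\sum_{i\in I}b_i\mathbf 1_{\{w_i\}},\qquad b_i^2=\frac{J^i\log J}{4m}\le1,$$

and choose

$$\frac1\lambda=\sum_{i\in I}J^{i+1},\qquad K=\lambda\sum_{i\in I}J^{i+1}K_i .$$

Then $K$ is a dot product kernel and $1/m\le\lambda\le1$. By the norm formula for a sum of kernels, $g=\sum_{i\in I}b_iK_i(\cdot,w_i)$ satisfies

$$\lambda\|g\|_K^2\le\sum_{i\in I}b_i^2J^{-i-1}\le\frac k{4m}.$$

Also $g\to f_\rho$ on the support as $\delta\to0$. Subadditivity gives $\mathcal N_K(\lambda)\le4k$ for small $\delta$. Fix $\delta$ so small that the first inequality of (2.7) holds for all $I$.

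Draw $I$ uniformly at random. Fix one group and condition on the choices in the others. Each of the $J$ resulting laws of the sample has Kullback–Leibler divergence at most $mJ^{-i}b_i^2=\frac14\log J$ from the law in which $f_\rho$ vanishes on this group. Since $J\ge16$, Fano's inequality shows that every rule for identifying the chosen index errs with probability at least $1/2$.

The $J$ regression functions are at mutual squared distance $(\log J)/(2m)$. The mean squared error of $f_z$ on the points of this group is therefore at least $(\log J)/(16m)$. Summing over the $k$ groups and choosing the worst $I$ proves (2.7). $\square$
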